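# The time needed for feedback cooling of macroscopic spin systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how quickly the entropy of $N$ interacting classical spins can be reduced by a controller that knows the exact microstate, but acts through a fixed number of parameters. For polynomial Hamiltonians with bounded coupling per spin, started in equilibrium, the negentropy produced in time $T$ is with high probability at most $\exp(C\sqrt{T+\ln N})$. An extensive reduction thus needs a time of order at least $\ln^2N$. This order is attained by an anisotropic Ising magnet with periodically modulated gyromagnetic ratios, driven by two global fields of arbitrarily small fixed speed. For strong enough anisotropy, one uniform field does the job in polylogarithmic time. Without the interaction the same magnet needs a time of order at least $N^{1/4}$.

---

*Introduction.* Ever since Maxwell, the price of lowering entropy by feedback has been counted in information, and modern inequalities make this accounting precise [1,2]. They impose no restriction on a controller that knows everything. Such a controller still faces an obstacle: a macroscopic body is handled through a few external fields, each of which acts on very many particles at once.

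Allahverdyan and Saakian [3] obtained a limit that survives complete information. For a finite ergodic system with a slowly moving parameter $R$, the largest rate of negentropy production is proportional to the speed of $R$ and to the mean absolute fluctuation of $\partial_RH$. They left macroscopic systems for later study. For normal fluctuations their formula suggests a cooling time $\sim\sqrt N$, but it is derived by sending the speed to zero at fixed $N$. The time cost of cooling with a restricted set of operations is also posed as an open issue in [4].

Related results concern independent particles under a common control. Stochastic cooling of beams takes a time proportional to $N$ at a given bandwidth [5]. Finite ensembles of points are generically controllable [6]. Neural networks with very precise weights can assign prescribed labels to $N$ separated points with about $\sqrt N$ parameters [7].

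For interacting systems, Lloyd [8] showed that a periodic chain of several quantum species can be programmed by global pulses. There the data enter one by one through the end of the chain. Counting arguments limit what quantum control can reach in a given time [9,10].

Here we keep the speed of the parameters fixed and let $N\to\infty$. For classical spins with polynomial interactions of bounded strength per spin, we prove that no feedback removes an extensive entropy from an equilibrium state in a time $o(\ln^2N)$. We then show that a time $O(\ln^2N)$ suffices for a family of Ising magnets with two global fields, in every dimension and from every positive temperature. The mechanism is that thermal disorder gives each site a unique address of length $O(\ln N)$, which the interaction allows a global field to read.

These are limits of principle. The cooling protocols use exact knowledge of the state, noiseless dynamics and very frequent reversals of the field velocity.

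*Basics of the setup.* The state is $\sigma=(\sigma_1,\dots,\sigma_N)$, where $\sigma_i=(x_i,y_i,z_i)$ are unit vectors with Poisson brackets $\{x_i,y_i\}=z_i$ and their cyclic permutations. We write $\sigma_i^a$ for a component. The Hamiltonian is
$$H(\sigma,R)=\sum_{\nu=1}^r f_\nu(R)A_\nu(\sigma),\qquad |f_\nu|\le1,\tag{1}$$
where $R$ denotes the control parameters. Each $A_\nu$ is a sum of monomials of degree between $1$ and $p$. For each spin, the absolute values of the coefficients of the monomials containing it sum to at most $\Lambda$. The numbers $r,p,\Lambda$ do not depend on $N$. This covers short-range lattices, with or without bounded disorder, and Curie–Weiss models.

A *protocol* is a measurable function $R_t$, $0\le t\le T$, with given $R_0$. Any feedback law produces some protocol for each initial state. We therefore let the protocol depend arbitrarily on the initial state, which includes the adaptive laws of [3].

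Throughout, $N$ is large, and $c,C$ are positive constants independent of $N$ and $T$.

*Entropy under open-loop control.* As in [3], the entropy is
$$S(E,R)=\ln\Omega(E,R),\qquad \Omega(E,R)={\rm vol}\{\sigma:H(\sigma,R)\le E\},\tag{2}$$
with the total volume normalized to one. We assume that $H(\cdot,R_0)$ is not constant, and that the initial density is a non-increasing function of it. Canonical states are examples.

Let $E_0,E_T$ be the initial and final energies, and let $\Omega_0,\Omega_T$ be the corresponding volumes. Fix a protocol. With respect to the volume measure, $\Omega_0$ is uniform on $[0,1]$, and Liouville's theorem gives ${\rm vol}\{\Omega_T\le t\}\le t$. Write the initial density as $\varrho(\Omega_0)$, with $\varrho$ non-increasing and zero beyond $1$. Then
$${\rm Prob}(\Omega_0\ge e^\chi\Omega_T)\le\int\varrho(e^\chi\Omega_T)\,d{\rm vol}\le\int_0^1\varrho(e^\chi t)\,dt\le e^{-\chi}.\tag{3}$$

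We define the negentropy produced by a protocol as
$$\Sigma=S(E_0,R_0)-S(E_T+1,R_T).\tag{4}$$
The final energy of the whole system is thus resolved to one microscopic unit.

*Limit on the negentropy production.*

**Theorem 1.** *Under the above assumptions there is $C=C(r,p,\Lambda)$ such that, for all $T,\chi>0$, outside a set of initial states of probability at most $e^{-\chi}$, every protocol of duration $T$ satisfies*
$$\Sigma\le\exp\big(C\sqrt{T+\ln N}\,\big)+\chi.\tag{5}$$

*Proof.* Call two protocols *close* if their final energies differ by at most $1/2$ for every initial state, and their final Hamiltonians differ by at most $1/2$ everywhere. For close protocols, $S(E'_T,R'_T)\le S(E_T+1,R_T)$. Suppose all protocols fall into $\mathcal N$ classes of mutually close ones. Applying (3) to one member of each class gives
$${\rm Prob}(\text{some protocol has }\Sigma\ge\ln\mathcal N+\chi)\le e^{-\chi}.\tag{6}$$

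To bound $\mathcal N$, put $L=T+\ln N$ and $X_\nu=\{\cdot,A_\nu\}$. Applied to a polynomial of degree $q$, the operator $X_\nu$ raises the degree by at most $p$. It multiplies the sum of the absolute coefficients by at most $Cq$. Hence $|X_{\nu_1}\cdots X_{\nu_j}\sigma_i^a|\le C^jj!$.

Iterating the equations of motion over an interval of length $\tau$ gives Chen's expansion [11]:
$$\sigma_i^a(t+\tau)=\sum_{j<k}\ \sum_{\nu_1,\dots,\nu_j}I_{\nu_1\dots\nu_j}\,(X_{\nu_1}\cdots X_{\nu_j}\sigma_i^a)(\sigma(t))+O\big((C\tau)^k\big).\tag{7}$$
Here $I_{\nu_1\dots\nu_j}$ is the time-ordered integral of $f_{\nu_1}\cdots f_{\nu_j}$. It is independent of the state and bounded by $\tau^j/j!$.

Divide $[0,T]$ into $\lceil Te^{\sqrt L}\rceil$ equal intervals. Given $C_1$, we can take $k=O(\sqrt L)$ so that the remainder in (7) is below $e^{-C_1L}$. Rounding the at most $(r+1)^k$ integrals to $O(L)$ digits adds an error of the same size.

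Classify the protocols by these rounded integrals on all intervals, and by the rounded values $f_\nu(R_T)$. The flow is $e^{Ct}$-Lipschitz in the distance $\max_i|\sigma_i-\sigma_i'|$, and $H$ is $CN$-Lipschitz. For large $C_1$, protocols in one class are therefore close. Finally,
$$\ln\mathcal N\le CL\,(r+1)^k\,\lceil Te^{\sqrt L}\rceil\le e^{C\sqrt L}.\qquad\square$$

No restriction on the speed of $R$ was used. At fixed $T$ the bound (5) is $N^{o(1)}$, so a rate $\sim\sqrt N$ cannot be sustained in the macroscopic limit.

For a canonical state at inverse temperature $\beta$ and cyclic protocols, (5) also holds with $\Sigma$ replaced by $\beta(E_0-E_T-1)$, and so it bounds the extracted work. One replaces (3) by Markov's inequality applied to Jarzynski's identity $\langle e^{\beta(E_0-E_T)}\rangle=1$ [12].

*Example: the Ising magnet.* Take the periodic lattice $(\mathbb Z/\ell\mathbb Z)^d$, with $N=\ell^d$ and $\ell$ divisible by $4$. Let $\Gamma$ be the set of sites whose coordinates are all divisible by $4$. Its $4^d$ cosets are called sublattices. Consider
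$$H=H_0+R_1\sum_{i\ \rm odd}\gamma_ix_i+R_2\sum_{i\ \rm even}\gamma_ix_i,\qquad H_0=\sum_i(Bz_i+Kz_i^2)+J\sum_{\langle ij\rangle}z_iz_j.\tag{8}$$
The parity of a site is that of the sum of its coordinates. The constants $B,K,J$ are arbitrary non-zero numbers. The gyromagnetic ratio $\gamma_i\in[1,2)$ is constant on each sublattice and differs between sublattices, however slightly.

A protocol is *admissible* if $R_1,R_2\in[0,1]$ start and end at zero, and $|\dot R_1|,|\dot R_2|\le v$. The speed $v\in(0,1]$ is fixed, and corresponds to $\widetilde F/\tau_R$ in [3]. The interaction is never switched off.

Start from the canonical state of $H_0$ with $0\le\beta<\infty$. For $\delta>0$, say that an initial state is *steerable in time $T$* if, for every profile $\zeta\in[-1,1]^N$, some admissible protocol of duration $T$ achieves
$$\frac1N\sum_i|z_i(T)-\zeta_i|<\delta.\tag{9}$$
Waiting at $R=0$ conserves all $z_i$, so shorter protocols can be prolonged. Choosing the first successful protocol from a countable dense list gives a measurable feedback. From now on, constants may depend on the parameters of (8) and on $v,\beta,\delta$.

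**Theorem 2.** *For the magnet (8), with probability tending to one, the initial state is steerable in time $C\ln^2N$.*

**Theorem 3.** *If in addition $|K|>d|J|$, then with probability tending to one it is steerable in time $C(\ln N)^{28d+30}$ by a single uniform field $R_1=R_2$.*

**Corollary.** *Fix $\kappa>0$. For the magnet (8), let $T_N$ be the infimum of the times in which admissible feedback achieves $\Sigma\ge\kappa N$ with probability at least $1/2$. Then*
$$c\ln^2N\le T_N\le C\ln^2N.\tag{10}$$

The lower bound follows from (5). For the upper bound, let $\zeta$ be a ground state of $H_0$. Given $\eta>0$, Eq. (9) with small $\delta$ gives $E_T+1\le E_{\min}+\eta N$.

For fixed odd spins, $H_0-E_{\min}\ge\sum_{i\ \rm even}(h_i(z_i)-\min h_i)$, where each $h_i$ is a quadratic on $[-1,1]$ with leading coefficient $K$. Since $\int e^{-(h_i-\min h_i)/\eta}dz_i\le C\sqrt\eta$, we get
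$$\Omega(E_{\min}+\eta N,0)\le e^N(C\sqrt\eta)^{N/2}.$$
The canonical density is at most $e^{CN}$, so $S(E_0,0)\ge-(C+1)N$ with probability tending to one. A small $\eta$ now gives (10).

We prove Theorems 2 and 3 in three steps. We address single spins, displace all spins independently by $e^{-O(\ln^2N)}$, and amplify these displacements. The last step uses sensitivity to initial conditions, as in the targeting of chaotic orbits [13].

*Addressing single spins.* Let $e$ be the first lattice unit vector and $m=\lceil M\ln N\rceil$. The variables $z_u$, $u\in\Gamma$, serve as labels. Put
$$\mathcal D(\sigma)=\min_{u\ne u'\in\Gamma}\ \sum_{j=1}^m(z_{u+4je}-z_{u'+4je})^4.\tag{11}$$

For a large constant $M$, we have $\mathcal D\ge100\ln N$ with probability tending to one. Indeed, at least $m/3$ of the pairs of sites in each sum can be chosen disjoint. The conditional density of a spin, given all others, is bounded. Integrating one spin in each chosen pair bounds the mean of $\exp(-\text{sum})$ by $\vartheta^{m/3}$, with $\vartheta<1$ independent of $M$ and $N$. The exceptional probability is thus at most $N^{102}\vartheta^{m/3}$. We fix such an $M$.

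From now on let $A=\sum_i\gamma_ix_i$, $X_0=\{\cdot,H_0\}$ and $X_1=\{\cdot,A\}$. A *word* is a product of these two operators.

**Lemma 1.** *Let $\mathcal D(\bar\sigma)\ge80\ln N$, and let $\xi$ be a tangent vector at $\bar\sigma$ of Euclidean length one. There is a word $W$ of length $O(\ln N)$ with $|d(WH_0)(\xi)|\ge N^{-C}$.*

*Proof.* Say that a function has *cost* at most $k$ if it is a combination of functions $WH_0$, with words of length at most $k$ and absolute coefficients summing to at most $e^k$. By the Jacobi identity, a bracket with a function of bounded cost raises the cost by $O(1)$. So does a linear combination of boundedly many functions with bounded coefficients.

Write $[f]$ for the sum of the translates of $f$ by $\Gamma$. Each identity in (12)–(14) is used together with its cyclic permutations in $x,y,z$.

*i) Basic functions.* The operator $X_1$ rotates spin $i$ about the $x$-axis with frequency $\gamma_i$. The term $Bz_i$ of $H_0$ has frequency $\gamma_i\in[1,2)$. The other terms have frequencies $0$, $2\gamma_i$ and $|\gamma_i\pm\gamma_j|$, all outside $[1,2)$. A fixed polynomial in $X_1^2$ therefore maps $H_0$ to $[z_i]$.

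Next, $X_1[z_i]=\gamma_i[y_i]$ and $\{[y_i],[z_i]\}=[x_i]$. For neighbours $i,j$ we have $\{\{H_0,[x_i]\},[x_j]\}=J[y_iy_j]$, because the neighbours of a site lie in different sublattices. Rotating the two sublattices shows that every $[\sigma_i^a\sigma_j^b]$ has bounded cost.

For consecutive sites $i,j,l$ on an axis, $|\sigma_j|^2=1$ gives
$$\{[\sigma_i^ax_j],[y_j\sigma_l^b]\}=[\sigma_i^az_j\sigma_l^b],\qquad \sum_b\{[\sigma_i^a\sigma_j^bx_l],[\sigma_j^by_l]\}=[\sigma_i^az_l].\tag{12}$$
So $[\sigma_i^a\sigma_l^b]$ also has bounded cost.

*ii) Transport of labels.* Let $P$ be a polynomial in the labels. For $i,l\notin\Gamma$ at distance one or two along an axis,
$$\{[Px_i],[y_i\sigma_l^b]\}=[Pz_i\sigma_l^b],\qquad\sum_a\{[P\sigma_i^ax_l],[\sigma_i^ay_l]\}=[Pz_l].\tag{13}$$
If $u\in\Gamma$ is a neighbour of $i$, then, since the labels commute,
$$\{[Px_i],[y_iz_u]\}=[Pz_uz_i].\tag{14}$$
Thus at an added cost $O(1)$ we can move the marked site from $i$ to $l$, or multiply $P$ by an adjacent label.

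Start with $P=1$ at the site $(4m+1)e$ and walk to $e$, jumping over $\Gamma$. From there one reaches any $i\in\{0,1,2,3\}^d\setminus\{0\}$ in boundedly many moves. For any $u\in\Gamma$, this gives cost $O(m)$ for
$$G=[P\sigma_i^a],\qquad P=\prod_{j=1}^m\Big(1-\tfrac1{16}(z_{4je}-\bar z_{u+4je})^4\Big).\tag{15}$$

*iii) Evaluation at $\bar\sigma$.* The translate by $u$ in $G$ agrees with $\sigma_{u+i}^a$ through third order at $\bar\sigma$. For every other translate, all partial derivatives of order at most three are $O(e^{-\mathcal D/16})=O(N^{-5})$, since such a derivative affects at most three factors. Hence $dG=d\sigma_{u+i}^a+O(N^{-3})$ at $\bar\sigma$.

To treat the label site $u$ itself, apply the two brackets in (13) to (15), with $i=e$ and $l=0$. The differential of a double bracket involves derivatives of $G$ only through third order. The translate by $u$ therefore contributes exactly $d\sigma_u^a$. The others contribute $O(Nm^3N^{-5})$ in total.

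Every coordinate differential $d\sigma_j^a$ is thus within $O(N^{-3})$ of the differential of a function of cost $O(\ln N)$. Some coordinate of $\xi$ has modulus at least $(3N)^{-1/2}$, and the lemma follows. $\square$

*Independent small displacements.* A *pulse* of width $s\le1$ raises a field at speed $v$ for time $s$ and then lowers it at the same speed. In this section $R_1=R_2$. Let $g_s$ be the map generated by the pulse, and $U_sf=f\circ g_s$. Then
$$U_s=1+2sX_0+s^2(2X_0^2+vX_1)+O(s^3),\qquad X_0=\tfrac12U_0',\qquad X_1=\frac{U_0''-(U_0')^2}{2v}.\tag{16}$$
For a train $g_{\mathbf s}=g_{s_k}\circ\dots\circ g_{s_1}$ we have $f\circ g_{\mathbf s}=U_{s_1}\cdots U_{s_k}f$. So if $W$ has length $j\le k/2$, then $Wf$ is a combination of $\mathbf s$-derivatives of $f\circ g_{\mathbf s}$ at zero. Their orders are at most $2j$, and the absolute coefficients sum to at most $C^j$.

We use two classical inequalities for a polynomial $F$ of degree $q$ on a cube $[0,h]^k$. The first is A. A. Markov's, $\sup|\partial_jF|\le(2q^2/h)\sup|F|$. The second is that of Brudnyi and Ganzburg [14]: if $\mathcal E$ fills at least half of the cube, then $\sup|F|\le(8k)^q\sup_{\mathcal E}|F|$.

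The next lemma is a quantitative form of Krener's accessibility argument [15].

**Lemma 2.** *There are $\varepsilon=e^{-O(\ln^2N)}$ and a random protocol of duration $O(N^{-2})$, with map $\Psi$ and law independent of the state, with the following property. If $\mathcal D(\sigma)\ge90\ln N$, then with probability at least $1-e^{-N}$ every state whose spins are all within $\varepsilon$ of those of $\Psi\sigma$ can be reached from $\sigma$. This is done by an admissible protocol with $R_1=R_2$ and duration $O(N^{-2})$.*

*Proof.* For $\bar\sigma,\xi$ as in Lemma 1, put $F(\mathbf s)=d(H_0\circ g_{\mathbf s})(\xi)$. Take $k$ to be a large multiple of $\ln N$. By Lemma 1 and (16), some derivative of $F$ at zero, of order at most $k$, has modulus at least $e^{-k}$.

The equations of motion are polynomial. After rescaling time within each pulse, they show that $F$ is holomorphic and bounded by $CN$ for complex $|s_j|\le c/k$. On $[0,N^{-4}]^k$ it therefore differs from its Taylor polynomial $F_*$ of degree $3k$ by at most $N^{-9k}$.

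The first inequality above gives $\sup|F_*|\ge e^{-k}(18k^2N^4)^{-k}\ge N^{-5k}$. The second gives $|F_*|\ge N^{-6k}$ on at least half of the cube. For uniformly random widths, then,
$${\rm Prob}\big(|F(\mathbf s)|\ge N^{-7k}\big)\ge\tfrac12.\tag{17}$$

Concatenate $n=\lceil C_2N\ln^2N\rceil$ independent trains of this kind. Let $\Phi_j$ be the map of the first $j$ trains. The total duration is below $N^{-2}$. Hence $\mathcal D(\Phi_j\sigma)\ge80\ln N$, and $D\Phi_j$ changes lengths by at most a factor of two. Define
$$\eta_j=d(H_0\circ\Phi_j)(\sigma),\qquad\mathcal Q_j=\epsilon_0^2\,I+\sum_{l\le j}\eta_l\otimes\eta_l,\qquad\epsilon_0=N^{-8k}.\tag{18}$$

Suppose some unit $\xi$ has $\sum_{l\le j}\eta_l(\xi)^2<\epsilon_0^2$. Apply (17) at $\Phi_j\sigma$ in the direction $D\Phi_j\xi$. With conditional probability at least $1/2$ we get $|\eta_{j+1}(\xi)|\ge2\epsilon_0$, and then
$$\frac{\det\mathcal Q_{j+1}}{\det\mathcal Q_j}\ge1+\frac{\eta_{j+1}(\xi)^2}{\mathcal Q_j(\xi,\xi)}\ge3.$$
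The dimension is $2N$ and $|\eta_j|\le CN$, so $\ln\det(\mathcal Q_n/\epsilon_0^2)\le CN\ln^2N$, with $C$ independent of $C_2$. For large $C_2$, the binomial tail bound shows that, except with probability $e^{-N}$,
$$\sum_{j\le n}\eta_j\otimes\eta_j\ge\epsilon_0^2\,I.\tag{19}$$

Now insert a wait $w_j\in[0,2\epsilon_0^2]$ after the $j$-th train. At $w=0$, the derivative of the final state in $w_j$ is $D\Phi_n$ applied to the Hamiltonian vector of $H_0\circ\Phi_j$ at $\sigma$. Passing from a differential to its Hamiltonian vector is an isometry. By (19), the endpoint map has a surjective derivative with least singular value at least $\epsilon_0/2$.

Its second derivatives are at most $N^C$, so its derivative varies by at most $N^C\epsilon_0^2\ll\epsilon_0$ over the cube of waits. Let $\Psi$ correspond to the centre of this cube. By the contraction principle, the image contains a Euclidean ball of radius $c\epsilon_0^3$ about $\Psi\sigma$. Take $\varepsilon=\epsilon_0^4$. $\square$

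*Amplification with two fields.* If $R_2=0$, the even $z_j$ are conserved. Each odd spin then moves independently, with Hamiltonian
$$h=\omega z+Kz^2+R\gamma x,\qquad|\omega|\le|B|+2d|J|,\qquad1\le\gamma\le2.\tag{20}$$
The same holds for the even spins if $R_1=0$.

**Lemma 3.** *For $0<\delta,\varepsilon<1/2$ there is a random sequence of pulses and waits, of duration at most $C_\delta\ln(1/\varepsilon)$, with the following property. For any $\omega,\gamma$ in (20) and any arc with endpoints at distance at least $\varepsilon$, with probability at least $1-\delta$ the image of the arc attains every height $z\in[-1+\delta,1-\delta]$.*

*Proof.* We need a standard sublevel estimate. Consider a compact family of functions, holomorphic near a real cube, none of which vanishes identically. Then the fraction of the cube where $|f|\le t$ is at most $Ct^{2\alpha}$, with $C$ and $\alpha\in(0,1)$ uniform in the family. Indeed, near each point and each function some directional derivative of finite order stays away from zero. One applies van der Corput's sublevel bound on lines and takes a finite cover.

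*i) Stretching.* Let $g_{\mathbf s}$ be a train of eight pulses for (20), with $\mathbf s$ uniform in $[0,1]^8$. For this single spin,
$$X_1z=\gamma y,\qquad X_1X_0y=2K\gamma xy,\qquad X_1(xy)=-\gamma xz.$$
By (16), the Taylor coefficients of $z\circ g_{\mathbf s}$ span a space containing $y,z,xy,xz$. These four functions immerse the sphere. They separate all pairs of points except $(\pm1,0,0)$. Also $X_1^2z=-\gamma^2z$, so at no point can $z\circ g_{\mathbf s}$ equal $1$, or $-1$, for all $\mathbf s$.

Consequently, for each unit tangent vector $\xi$, the function
$$f(\mathbf s)=\big(1-(z\circ g_{\mathbf s})^2\big)\,d(z\circ g_{\mathbf s})(\xi)$$
is not identically zero, and the sublevel estimate applies.

Let $g$ be the train followed by a wait $t_0$. The wait conserves $z$ and rotates each parallel by the angle $t_0(\omega+2Kz)$. Therefore
$$|Dg\,\xi|\ge\max\big(|f|,\ 2|K|t_0|f|-C\big).$$
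Splitting at $|f|=t_0^{-1/2}$ shows that $\mathbb E|Dg\,\xi|^{-\alpha}\to0$ uniformly as $t_0\to\infty$. Fix $t_0$ so that this mean is at most $1/4$. The maps $g^{\pm1}$ are bounded in $C^2$, so any two distinct points $q,q'$ satisfy
$$\mathbb E\,|gq-gq'|^{-\alpha}\le\tfrac12|q-q'|^{-\alpha}+C.\tag{21}$$
This Lyapunov function is familiar from the theory of random flows [16].

Apply $\lceil\log_2(1/\varepsilon)\rceil$ independent copies of $g$. By (21), except with probability $\delta/3$, the endpoints of the arc are then at distance at least some $\delta_1\in(0,1)$ independent of $\varepsilon$. Choose two points of the image arc at distance exactly $\delta_1$ and apply one more train. By the sublevel estimate, except with probability $\delta/3$, their heights differ by at least some $\delta_2>0$.

*ii) Spreading.* Put $\delta'=\min(\delta,\delta_2/4)$. Let $[z_-,z_+]$ be the set of heights attained by the arc in the band $|z|\le1-\delta'$. Its length is at least $\delta_2/2$.

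A pulse changes $z$ by $\gamma vs^2y+O(s^3)$. Put $b=vs^2\sqrt{\delta'}/4$. Fix $s$ so small that $b\le\delta_2/2$, and that points of the band with $x=0$ change height by at least $2b$, with the sign of $y$.

There is a subarc crossing the strip $z_+-b\le z\le z_+$, and one crossing $z_-\le z\le z_-+b$. A wait $t$ changes the total winding angle of each by $2Kbt$. Choose $t$ uniformly in $[0,t_1]$. Except with probability $C/(bt_1)$, both subarcs then wind at least once around the axis, and so contain points with $x=0$ and either sign of $y$.

The next pulse extends $[z_-,z_+]$ by $b$ at both ends, or to the edge of the band. After $\lceil2/b\rceil$ repetitions the band is covered. For large $t_1$, the total probability of failure in this step is below $\delta/3$. $\square$

*Proof of Theorem 2.* Let $\mathcal D(\sigma)\ge100\ln N$, and fix a successful $\Psi$ in Lemma 2. Keep the even spins at their values in $\Psi\sigma$. Attach to each odd spin of $\Psi\sigma$ a geodesic arc with endpoints at distance $\varepsilon$. By Lemma 2, we can reach any choice of one point on each arc.

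Now apply Lemma 3 through $R_1$, with $R_2=0$. By averaging, some realization succeeds for a fraction at least $1-\delta$ of the odd sites. On each of their arcs choose a point whose final height is within $\delta$ of $\zeta_i$. These choices do not interfere, because the local fields in (20) depend only on the even $z_j$.

The labels sit on even sites, so they have changed only by $O(N^{-2})$, and still $\mathcal D\ge90\ln N$. Repeat the construction from the new state, with the parities exchanged. This changes the odd heights by $O(N^{-2})$. The left-hand side of (9) is then at most $3\delta+o(1)$, and the total duration is $O(\ln^2N)$. Replacing $\delta$ by $\delta/4$ completes the proof. $\square$

*Amplification with one field.* For $R_1=R_2$ the spins do not decouple. We use instead very long waits, which bring the system near the anti-integrable limit [17].

*Proof of Theorem 3.* Put
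$$\lambda=\ln^2N,\qquad s_*=\lambda^{-2d-2},\qquad t_*=s_*^{-7}.\tag{22}$$
A *step* is a pulse of width $s\ge s_*$ followed by a wait $t_*$. Divide the lattice into boxes with sides between $\lambda^2$ and $2\lambda^2$. We first delete the bonds between boxes and consider one box. All norms are maximum norms.

Write $\psi_i=x_i+{\rm i}y_i=\rho_ie^{{\rm i}\theta_i}$. The equations of motion are
$$\dot\psi_i={\rm i}\omega_i\psi_i-{\rm i}R\gamma_iz_i,\qquad\dot z_i=R\gamma_iy_i,\qquad\omega_i=B+(Qz)_i,\tag{23}$$
where $Q$ is the Hessian in $z$ of the box Hamiltonian. Since $|K|>d|J|$, we have $\|Q^{-1}\|\le C$.

*i) One step.* A *plaque* of radius $a$ is a smooth graph $z=z(\theta)$ over a ball of radius $a$, with slope at most $s_*^5$. Call a state *regular for $s$* if $|x_i|\ge C_0(s\rho_i+s^2)$ for all $i$, where $C_0$ is a large constant. Take a plaque of radius $a\le s_*^2$ with a regular centre $\bar\sigma$.

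A tangent vector to it with $|d\theta|\le1$ has $d\psi_i={\rm i}\bar\psi_id\theta_i+O(s_*^2)$ and $dz_i=O(s_*^5)$. By the variational equations of (23), $d\psi_i$ changes during the pulse by $O(s\bar\rho_i+s^2)$. The coordinates after the pulse thus satisfy
$$dz_i'=\gamma_ivs^2\big(\bar x_i\,d\theta_i+O(s\bar\rho_i+s^2)\big),\qquad d\theta_i'=O(1).\tag{24}$$
For large $C_0$, the first relation is diagonally dominant. So $\theta\mapsto z'$ covers a ball of radius $cs_*^4a$, and its inverse is $Cs_*^{-4}$-Lipschitz.

After the wait, the lifted angles are $\theta'+t_*(B+Qz')$. As a function of $z'$, this is dominated by $t_*Qz'$. Hence the image of the plaque contains a graph of slope $O(1/t_*)$ over a ball of radius $cs_*^{-3}a$, centred at the image of $\bar\sigma$.

*ii) Growth.* Draw $\Psi$ of Lemma 2 independently of $\sigma$. Start with the plaque $z={\rm const}$ of radius $\varepsilon$ through $\Psi\sigma$, and make $O(\lambda)$ steps of width $s_*$. Call the box *good* if the orbit of the centre has $|x_i|\ge2C_0s_*$ at all these steps. In a good box, by *i)*, the plaque grows to radius $s_*^2$. One more step gives a graph covering all angles.

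Most boxes are good. The map $\Psi$ preserves volume and changes $H_0$ by $o(1)$, so the density of $\Psi\sigma$ is at most twice the canonical one. The canonical marginal on a box depends only on $z$, and its logarithm has bounded partial derivatives. The steps preserve volume and change $z$ by $O(\lambda^{2d+1}s_*^2)=o(1)$ in the $\ell^1$ norm.

At every step the law of the centre is therefore bounded by a constant times the canonical marginal. In particular, ${\rm Prob}(|x_i|<2C_0s_*)=O(s_*)$. A box fails to be good with probability $O(\lambda^{2d+1}s_*)=O(1/\lambda)$. With probability tending to one, good boxes contain all but $o(N)$ sites.

*iii) Steering.* In a graph covering all angles, we may centre the next plaque of radius $s_*^2$ at any angles we like. This changes the heights by $O(1/t_*)$, which is negligible below. Choose $\theta_i=\pm\pi/4$.

Let $\varphi$ be a lower bound on the angular distances of the spins from the poles. Initially $\varphi=s_*$. For $s^2=c\varphi$ with small $c$, the chosen centre is regular. By (23), the pulse changes $z_i$ by $\gamma_ivs^2(y_i+O(s\rho_i+s^2))$. Each latitude therefore changes by an amount comparable to $s^2$, in a direction that we select separately for each spin. By *i)*, the image again covers all angles.

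First move every spin towards the equator. This raises $\varphi$ by a fixed factor per step, so it reaches a small $\delta$ in $O(\ln\lambda)$ steps. Then keep $s^2=c\delta$ and move each spin towards its target latitude, shifted if necessary to distance $2\delta$ from the poles. After $O(1/\delta)$ further steps, $|z_i-\zeta_i|\le3\delta$ throughout the box.

The sequence of widths is the same in all boxes. Pulling back the final point gives the required point of the initial plaque in each good box. Lemma 2 reaches all these points simultaneously.

*iv) Restoring the bonds.* Compare the true motion $\sigma(t)$ with the motion $\tilde\sigma(t)$ of the isolated boxes, starting from the state just chosen. Let $d_i$ be the distance from $i$ to the nearest endpoint of a deleted bond, and put $V=\max_ie^{d_i}|\sigma_i-\tilde\sigma_i|$.

Sites with $d_i=0$ contribute at most $2$. At all other sites the two motions obey the same nearest-neighbour equations. By Gronwall's inequality, a pulse raises $V$ to at most $C(V+1)$. A wait is an explicit rotation at constant frequencies, and raises it to at most $Ct_*(V+1)$. After $O(\lambda)$ steps, $V\le e^{C\lambda\ln\lambda}$.

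The error is thus $o(1)$ wherever $d_i\ge\lambda^{3/2}$, that is, at all but $o(N)$ sites. This gives (9) after renaming $\delta$. The duration is $O(\lambda t_*)=O(\lambda^{14d+15})$. $\square$

*Resources needed for fast cooling.* Eq. (6) shows that two features of the above construction are unavoidable.

**1.** *Interaction.* For $J=0$, the flow of (8) is described by $4^d$ maps of a single sphere. Over a unit time these extend, with a uniform bound, to a fixed complex neighbourhood. As in [18], they are determined to accuracy $e^{-CL}$ by $O(L^2)$ spherical-harmonic coefficients with $O(L)$ digits each. Hence $\ln\mathcal N\le CL^4$, and extensive cooling needs $T\ge cN^{1/4}$. Any fixed $J\ne0$ replaces this power law by (10).

**2.** *Frequent switching.* An admissible protocol with $n$ linear pieces is specified accurately enough by $O(n)$ numbers with $O(L+\ln n)$ digits each. Extensive cooling in time $O(\ln^2N)$ therefore needs $n\ge cN/\ln^2N$. The protocols of Theorem 2 have $O(N\ln^3N)$ pieces.

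*In conclusion*, the minimal time for extensive feedback cooling with a fixed number of control parameters is at least of order $\ln^2N$ for all spin systems (1) started in equilibrium. It is exactly of this order for the magnet (8). The two logarithms have different origins. Distinguishing $N$ sites takes Poisson brackets of length $\ln N$. Fitting $N$ instructions into a short time takes pulses so brief that each bracket costs a power of $1/N$. The resulting displacements have size $e^{-O(\ln^2N)}$, and they can grow at most exponentially in time.

We have not determined the optimal power of $\ln N$ for a single uniform field. It also remains open whether (10) holds when the uncontrolled motion is itself chaotic, since our amplification relies on the conservation of the $z_i$ between pulses.
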